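# Zeros and Newton iterations of random minimum vector fields on the sphere

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Equations involving a component-wise minimum of linear maps arise in complementarity problems and dynamic programming. A standard tool for them is the nonsmooth Newton method, which converges superlinearly near a regular solution [13].

Lageman, Helmke and Manton [9] extended this method to Riemannian manifolds. They tested it on the vector field
$$X(x)=(I-xx^\top)\min\{B_1x,\dots,B_kx\},\qquad x\in S^{n-1},$$
with randomly chosen $n\times n$ matrices. They remark that a region of attraction may be reached very late, and observe that these regions grow with $k$ and shrink with $n$. Later work refined the local theory [4] and added line searches [5], but we know of no analysis of the experiment itself. How many zeros does this field have, and how long does Newton's method need to find one?

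We study these questions for independent standard Gaussian matrices and prove the following.

- For $k=2$ the expected number of zeros is exactly the same as for $k=1$, and so is asymptotic to $2\sqrt{2n/\pi}$. For $k\ge3$ and large $n$, there are exactly two zeros with probability at least $1-e^{-cn}$ (Theorem 4).
- Let $\theta_0\approx1.1656$ solve $\tan\theta=2\theta$, and fix $0<\theta<\theta_0$. If $k$ exceeds a constant depending only on $\theta$, then with probability at least $1-e^{-n}$ each zero attracts a whole ball of radius $\theta$ (Theorem 5).
- Nevertheless, for every fixed $k\ge2$ and large $n$, Newton's method from a random start stalls. With probability at least $1-e^{-cn}$, the residual stays above $\sqrt n/10$ for $c\sqrt{n/\log n}$ steps. Ties are resolved by choosing an active row. The bound holds for every line search, and even if $\|X\|$ is minimized over the span of the starting point and all Newton directions found so far (Theorem 7).

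The last statement is the main result. It does not reflect any hardness of the equation: for fixed $k\ge3$, the power iteration reduces the residual to any fixed fraction of $\sqrt n$ in a number of steps independent of $n$ (Theorem 12).

The zero count extends the count of real eigenvalues by Edelman, Kostlan and Shub [7]. A transition to two zeros was found for smooth Gaussian fields on the sphere by Fyodorov [8], and Kac–Rice formulas for piecewise affine networks appear in [11]. The closest lower bounds that we know concern algorithms using matrix-vector products [3, 6], or depending in a Lipschitz way on the data [10]. Neither kind covers a Newton step, which solves a full linear system and is discontinuous in the data. We instead apply the Kac–Rice formula to the whole trajectory, and show that the Newton shifts stay inside the spectral disc of the Gaussian matrices.

## 2 Random minimum vector fields

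Let $n\ge2$. We write $\pi(x)=I-xx^\top$, $\pi_V$ for the orthogonal projection onto a subspace $V$, and $\mathbf 1$ for the vector of ones. The standard normal density and distribution function are $\varphi$ and $\Phi$. A standard Gaussian array has independent $N(0,1)$ entries, and $H_d$ denotes such a $d\times d$ matrix.

**Definition 1.** *Let $B_1,\dots,B_k$ be independent copies of $H_n$. With the minimum taken component-wise, put*
$$Y(x)=\min_jB_jx,\qquad\lambda(x)=x^\top Y(x),\qquad X(x)=Y(x)-\lambda(x)x.$$
*We call $X$ the* **random minimum vector field** *on $S^{n-1}$. For $J\in\{1,\dots,k\}^n$, let $B_J$ be the matrix whose $l$th row is that of $B_{J(l)}$. We call $J$* **active** *at $x$ if $B_Jx=Y(x)$.*

Every element of the generalized covariant derivative $\nabla X(x)$ has the form
$$A=\pi(x)G-\lambda(x)I\quad\text{on }T_xS^{n-1},\tag{1}$$
where each row of $G$ is a convex combination of the corresponding active rows. A **nonsmooth Newton iteration** is a sequence $x_{t+1}=\exp_{x_t}(-A_t^{-1}X(x_t))$ with $A_t\in\nabla X(x_t)$, see [9].

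Let $\xi$ be the minimum of $k$ independent standard normal variables, and put
$$m=-\mathbb E\xi,\qquad\sigma^2=\operatorname{Var}\xi,\qquad\kappa^2=\mathbb E\xi^2.$$
The number $m$ increases to infinity with $k$. It equals $1/\sqrt\pi$ for $k=2$ and $3/(2\sqrt\pi)$ for $k=3$. For independent standard Gaussian $n\times d$ matrices $Z_1,\dots,Z_k$, write $y(a)=\min_jZ_ja$.

**Lemma 2.** *(a) The law of $|\xi|$ is the same for $k=1$ and $k=2$, and increases strictly in stochastic order for $k\ge2$. In particular $\kappa>1$ for $k\ge3$.*

*(b) $\sigma^2\le(1+1/k)/2$, and $\mathbb E(y(a)_l-y(a')_l)^2\le\|a-a'\|^2$ for unit vectors $a,a'$.*

**Proof.** With $b=\Phi(r)$ and $r>0$ we have $P(|\xi|\le r)=b^k-(1-b)^k$. Passing from $k$ to $k+1$ lowers this by $b(1-b)(b^{k-1}-(1-b)^{k-1})$, which gives (a).

Let $c_i$ be the squared norm of the degree $i$ Hermite component of $\min\colon\mathbb R^k\to\mathbb R$. The gradient has norm one and mean $(1/k,\dots,1/k)$. Hence $\sum ic_i=1$ and $c_1=1/k$, so $\sigma^2=\sum_{i\ge1}c_i\le(1+c_1)/2$. With $r=a^\top a'$, the second expectation is $2\sum c_i(1-r^i)\le2(1-r)$. □

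**Lemma 3.** *Let $W\subset\mathbb R^n$ be a fixed subspace, $0<\delta\le1/4$ and $\tau>0$. With probability at least $1-2(3/\delta)^de^{-\tau^2n/2}$, all unit vectors $a$ satisfy*
$$\|\pi_W(y(a)+m\mathbf 1)\|\le\sigma\sqrt{\dim W}+\big(\tau+4\delta(1+\tau+m)\big)\sqrt n.$$

**Proof.** For fixed $a$, the left side is a 1-Lipschitz function of the $Z_j$ with mean at most $\sigma\sqrt{\dim W}$. By Gaussian concentration, it is at most $\sigma\sqrt{\dim W}+\tau\sqrt n$ on a $\delta$-net of size at most $(3/\delta)^d$. With the stated probability this holds both for $W$ and for $\mathbb R^n$.

Let $M=\max_{\|a\|=1}\|y(a)\|$. Component-wise, $y(a-a')\le y(a)-y(a')\le-y(a'-a)$, so $y$ is $2M$-Lipschitz. The bound for $\mathbb R^n$ gives $M\le(1+\tau+m)\sqrt n+2\delta M$, hence $M\le2(1+\tau+m)\sqrt n$. Passing from the net to the sphere costs at most $2\delta M$. □

## 3 Zeros and regions of attraction

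Let $N$ be the number of zeros of $X$. Let $\rho_k$ be the norm of a vector of $n$ independent copies of $\xi$, and put
$$\psi_n(r)=\mathbb E|\det(I-H_{n-1}/r)|.$$

**Theorem 4.** *(a) Almost surely $N$ is finite, and at each zero $X$ is locally smooth with invertible covariant derivative. Moreover,*
$$\mathbb EN=2\,\mathbb E\psi_n(\rho_k).\tag{2}$$

*(b) $\mathbb EN$ is nonincreasing in $k$. For $k=1$ and $k=2$ it equals twice the expected number of real eigenvalues of $H_n$.*

*(c) There are absolute constants $c,n_0>0$ such that, for $k\ge3$ and $n\ge n_0$,*
$$2\le\mathbb EN\le2+e^{-cn},\qquad P(N=2)\ge1-e^{-cn}.$$

**Proof.** (a) A zero is a unit eigenvector of some $B_J$ at which $J$ is active. Almost surely $B_J$ has simple eigenvalues. Since $B_J$ is independent of the remaining rows, almost surely none of these rows ties with it at an eigenvector. This gives the first assertions and shows that each zero belongs to exactly one $J$.

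By [7], the pairs $(x,\lambda)\in S^{n-1}\times\mathbb R$ with $H_nx=\lambda x$ have intensity
$$\mathbb E|\det(H_{n-1}-\lambda I)|\prod_l\varphi(\lambda x_l).$$
Given such a pair for $B_J$, the index $J$ is active with probability $\prod_l(1-\Phi(\lambda x_l))^{k-1}$. Summing over $J$ therefore replaces $\varphi$ by $k\varphi(1-\Phi)^{k-1}$, the density of $\xi$. The substitution $(x,\lambda)\mapsto\lambda x$ is two-to-one with Jacobian $|\lambda|^{n-1}$, and yields (2).

(b) Adding an independent centred Gaussian matrix does not change the conditional mean of a determinant. By Jensen's inequality, $\psi_n$ is nonincreasing and at least 1. Now apply Lemma 2(a).

(c) By (b), it suffices to bound $\mathbb EN$ for $k=3$. Put $r_i^2=(1+i\eta)n$ for $i=1,2$. Since $\kappa>1$, there is $c_0>0$ with $P(\rho_3\le r_2)\le e^{-c_0n}$ for all small $\eta>0$.

The density of $\rho_3$ relative to that of $\rho_1$ is the average $w(r)$, over $x\in S^{n-1}$, of
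$$\prod_l\tfrac32\big(\Phi(rx_l)^2+(1-\Phi(rx_l))^2\big).$$
It increases with $r$, so $w(r_1)P(r_1\le\rho_1\le r_2)\le e^{-c_0n}$. By Cramér's theorem, the probability on the left is at least $e^{-c_0n/2}$ if $\eta$ is small and $n$ is large. Fix such an $\eta$. As $\mathbb E\psi_n(\rho_1)\le n$, we obtain
$$\mathbb E\psi_n(\rho_3)\le ne^{-c_0n/2}+\psi_n(r_1).$$

Let $D=\det(I-H_{n-1}/r_1)$. Then $\mathbb ED=1$ and
$$\mathbb ED^2=\sum_i\binom{n-1}{i}i!\,r_1^{-2i}\le1+1/\eta.$$
If $D<0$, then $H_{n-1}$ has a real eigenvalue larger than $r_1$. By the intensity above, in dimension $n-1$, this has probability at most
$$\psi_{n-1}(r_1)P(\chi_{n-1}>r_1)\le\sqrt{1+1/\eta}\;P(\chi_{n-1}>r_1),$$
which is exponentially small. By Cauchy–Schwarz, so is $\psi_n(r_1)-1=2\mathbb ED_-$. This proves the bound on $\mathbb EN$.

By Wendel's theorem [15], the $kn$ inequalities $B_jx\ge0$ have a common nonzero solution with probability $2^{1-kn}\sum_{i<n}\binom{kn-1}{i}$. This is exponentially small, uniformly in $k\ge3$. If there is no such solution, $Y/\|Y\|$ is a continuous self-map of the sphere which omits $\mathbf 1/\sqrt n$. Both maps $\pm Y/\|Y\|$ are then null-homotopic, so each has a fixed point. These are two distinct zeros. Finally, $P(N\ge3)\le\mathbb EN-2P(N\ge2)$. □

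Let $\theta_0$ be the solution of $\tan\theta=2\theta$ in $(0,\pi/2)$.

**Theorem 5.** *For every $0<\theta<\theta_0$ there is $k_0$ such that, for $k\ge k_0$ and $n\ge2$, the following holds with probability at least $1-e^{-n}$.*

- *$X$ has exactly two zeros $x^+$ and $x^-$.*
- *Every nonsmooth Newton iteration starting within distance $\theta$ of $x^\pm$ is well-defined and converges superlinearly to $x^\pm$.*
- *For every $x\in S^{n-1}$, the point $\pm Y(x)/\|Y(x)\|$ is within distance $\theta$ of $x^\pm$.*

**Proof.** Fix a small $\eta>0$ and divide $Y$ by $m\sqrt n$, which does not change the iteration. Apply Lemma 3 with $d=n$, $W=\mathbb R^n$, $\delta=\eta^2/16$ and $\tau^2=2\log(3/\delta)+4$. For $k$ large in terms of $\eta$, we get with the stated probability
$$\big\|Y(x)+\|x\|\mathbf 1/\sqrt n\big\|\le\eta^2\|x\|\qquad(x\in\mathbb R^n).$$

Let $x,v$ be orthonormal and let $G$ be as in (1). By concavity, component-wise,
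$$Y(x+\eta v)-Y(x)\le\eta Gv\le Y(x)-Y(x-\eta v).$$
Both outer vectors have norm at most $3\eta^2$, so $\|Gv\|\le6\eta$. Thus $Y$ is $6\eta$-Lipschitz for the Riemannian distance, and $\pm Y/\|Y\|$ are contractions of the sphere with constant $O(\eta)$. Their fixed points $x^\pm$ are the only zeros. This proves the first and third claims.

We have $Y(x^+)=\lambda^*x^+$ with $\lambda^*=1+O(\eta^2)$. Let $x$ have distance $r\le\theta$ from $x^+$, and let $v$ be the unit tangent vector at $x$ pointing to $x^+$. For every $A\in\nabla X(x)$,
$$X(x)=\lambda^*\sin(r)\,v+O(\eta r),\qquad A=-\lambda^*\cos(r)\,I+O(\eta).$$
The Newton direction is therefore $\tan(r)\,v+O(\eta r)$. Since $\exp_x$ is 1-Lipschitz, the next point has distance
$$\tan r-r+O(\eta r)\tag{3}$$
from $x^+$. The ratio $(\tan r-r)/r$ is increasing and is less than one at $\theta$. For small $\eta$ the iterates thus converge to $x^+$, and by Theorem 4(a) they do so superlinearly. For $x^-$, replace $Y$ by $-Y$. □

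Estimate (3) also applies at a fixed radius slightly larger than $\theta_0$. For large $k$, a ball of such a radius is not invariant under the iteration.

## 4 The Newton iteration from a random start

We allow the algorithm to use all of its previous Newton directions.

**Definition 6.** *A* **Newton subspace iteration** *starts from a uniformly distributed $x_0\in S^{n-1}$, independent of the matrices. At step $t$ it chooses $J$ active at $x_t$ and solves*
$$(\pi(x_t)B_J-\lambda(x_t)I)v_t=-X(x_t),\qquad v_t\in T_{x_t}S^{n-1},\tag{4}$$
*putting $v_t=0$ if there is no unique solution. It then chooses a unit vector*
$$x_{t+1}\in\operatorname{span}\{x_0,v_0,\dots,v_t\}.$$
*Each choice is a measurable function of the vectors $x_0,v_0,\dots$ computed so far, their images under $B_1,\dots,B_k$, and independent auxiliary random numbers.*

**Theorem 7.** *For every $k\ge2$ there are $c,n_0>0$ with the following property. For $n\ge n_0$ and every Newton subspace iteration, with probability at least $1-e^{-cn}$,*
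$$\|X(x_t)\|\ge\frac{\sqrt n}{10}\qquad\text{for all }t\le c\sqrt{\frac n{\log n}}.$$

For comparison, $\|X(x_0)\|/\sqrt n\to\kappa$ in probability. In the rest of this section $k\ge2$ is fixed, $n$ is large, and constants may depend on $k$.

### 4.1 Explorations

We first separate the linear solves from the choice of the iterates.

**Definition 8.** *An* **exploration** *of length $T$ produces orthonormal vectors $e_0,\dots,e_T$, with $e_0$ uniform and independent of the matrices. Put $V_s=\operatorname{span}\{e_0,\dots,e_s\}$. Let $\mathcal F_s$ be generated by the auxiliary random numbers and by $e_i,B_je_i$ for $i\le s$, $j\le k$. At step $s\ge1$ one chooses, $\mathcal F_{s-1}$-measurably,*

- *an index $J_s$, with matrix $G_s=B_{J_s}$,*
- *a shift $\lambda_s$ with $\lambda_s^2\le0.9n$,*
- *a subspace $R_s\subset\mathbb R^n$ of dimension $s+1$.*

*Then $e_s$ is a unit vector, with a fresh random sign, in the kernel of*
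$$N_s=\pi_{R_s^\perp}(G_s-\lambda_sI)\colon V_{s-1}^\perp\to R_s^\perp.$$

The target of $N_s$ has dimension $d_s=n-s-1$ and its domain has dimension $d_s+1$. The proof of Lemma 10 shows that the kernel is almost surely a line.

**Proposition 9.** *There is $c>0$ such that, for every exploration of length $1\le T\le c\sqrt{n/\log n}$, with probability at least $1-e^{-cn}$ all unit vectors $x\in V_T$ satisfy*
$$\lambda(x)^2\le0.9n,\qquad\|X(x)\|\ge\sqrt n/10.\tag{5}$$

**Proof of Theorem 7.** We construct an exploration with $e_0=x_0$. Suppose that $x_0,v_0,\dots,v_{t-1}$ lie in $V_t$ and are $\mathcal F_t$-measurable. Then the same is true of $x_t$.

If $\lambda(x_t)^2\le0.9n$, put $s=t+1$ and $\lambda_s=\lambda(x_t)$, and let $J_s$ be the index used in (4). Choose $R_s$ to contain $(G_s-\lambda_sI)V_t+\mathbb Rx_t$. Every solution $v$ of (4), or of its homogeneous version, satisfies $(G_s-\lambda_sI)v\in R_s$. Its component in $V_t^\perp$ therefore lies in $\ker N_s$, so $v\in V_s$. Consequently the solution sets, and hence $v_t$, are determined by $\mathcal F_s$.

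At the first $t$ with $\lambda(x_t)^2>0.9n$, continue the exploration arbitrarily. This iterate lies in $V_t$, so (5) excludes its occurrence for $t\le T$. Hence all of $x_0,\dots,x_T$ lie in $V_T$, and (5) applies to them. □

### 4.2 A change of measure

Let $P$ be the joint law of the matrices and the exploration. We define a second law $Q$, with the same rules for choosing $J_s,\lambda_s,R_s$.

Take independent standard Gaussian $u_s\in\mathbb R^n$ and $\zeta_s\in\mathbb R^{n\times k}$ for $0\le s\le T$. Let $(e_s)$ be the Gram–Schmidt orthonormalization of $(u_s)$. For $s\ge1$, call the entries $(l,J_s(l))$ **selected**, and let $\gamma_s\in\mathbb R^n$ list the selected entries of $\zeta_s$. No entry is selected for $s=0$. Put $(B_je_s)_l=\zeta_s(l,j)$ at the unselected entries, and define the selected ones by
$$G_se_s=\lambda_s\pi_{R_s^\perp}e_s+\pi_{R_s}\gamma_s.\tag{6}$$
On $V_T^\perp$, let the $B_j$ be fresh standard Gaussian maps.

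We use two auxiliary estimates. First, let $e$ be uniform on the unit sphere of a $D$-dimensional subspace, let $\dim R=r$ and let $0\le b<D$. Then
$$\mathbb E\exp(b\|\pi_Re\|^2/2)\le(1-b/D)^{-r/2}.\tag{7}$$
Indeed, multiply $e$ by an independent $\chi_D$ variable to make it Gaussian, and apply Jensen's inequality to that variable.

Second, for even $n$, integers $p\ge1$ and real $\lambda$,
$$\mathbb E\det(H_n-\lambda I)^{2p}\le4^pn^{2p^2}(n/e)^{np}e^{p\lambda^2}.\tag{8}$$
To see this, we use the identity [14, Theorem 1.4], attributed there to Tribe and Zaboronski:
$$\mathbb E\det(H_n-\lambda I)^{2p}=\mathbb E\det(\lambda^2I+MM^*)^{n/2}.$$
Here $M$ is a $2p\times2p$ complex antisymmetric matrix whose entries above the diagonal are independent complex Gaussians with $\mathbb E|M_{ab}|^2=1$. The eigenvalues of $MM^*$ are $t_1,\dots,t_p$, each taken twice, and $\sum t_i$ is a sum of $p(2p-1)$ independent standard exponential variables. With $b=1-1/n$,
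$$(\lambda^2+t_i)^n\le\Big(\frac n{eb}\Big)^ne^{b(\lambda^2+t_i)}\le4(n/e)^ne^{\lambda^2}e^{bt_i}.$$
Since $\mathbb Ee^{b\sum t_i}=n^{p(2p-1)}$, inequality (8) follows.

**Lemma 10.** *For $1\le T\le n/200$ and every event $E$,*
$$P(E)\le n^{CT^2}Q(E)^{1/42}.$$

**Proof.** Put $g_d=\mathbb E|\det H_d|=2(2\pi)^{d/2}/\operatorname{vol}(S^d)$. We first show that
$$\frac{dP}{dQ}=\prod_{s=1}^TK_sD_s,\tag{9}$$
where
$$K_s=\exp\big(\lambda_s^2\|\pi_{R_s}e_s\|^2/2\big),\qquad D_s=\frac{e^{-\lambda_s^2/2}}{g_{d_s}}\,\big|\det\big(N_s|_{V_s^\perp}\big)\big|.$$

Let $L$ be a Gaussian $d\times(d+1)$ matrix with identity covariance and arbitrary mean, and let $p_{Le}$ be the density of $Le$. For measurable $F\ge0$, the Kac–Rice formula [1, Chapter 6] reads
$$\mathbb E\sum_{e\in S^d,\,Le=0}F(e,L)=\int_{S^d}p_{Le}(0)\,\mathbb E\Big[F(e,L)\,|\det(L|_{e^\perp})|\ \Big|\ Le=0\Big]\,de.$$
In this linear setting it is just the coarea formula on $\{(e,L):Le=0\}$.

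Formula (9) is trivial for length zero. Assume it for length $s-1$. Under the corresponding law $Q$, given $\mathcal F_{s-1}$, the $B_j$ are standard Gaussian on $V_{s-1}^\perp$. Hence $N_s$ is Gaussian with identity covariance. It is almost surely surjective, and by absolute continuity the same holds under $P$.

Apply the Kac–Rice formula conditionally to $N_s$, including the factor $\prod_{i<s}K_iD_i$ in $F$. Conditioning on $N_se=0$ affects only the vectors $B_je$, and gives them the law prescribed in (6). Moreover,
$$p_{N_se}(0)=(2\pi)^{-d_s/2}\exp\big(-\lambda_s^2(1-\|\pi_{R_s}e\|^2)/2\big).$$
The random sign contributes a factor $1/2$, and normalizing $de$ contributes $\operatorname{vol}(S^{d_s})$. This proves (9).

We now bound the factors under $Q$. Since $\frac{21}{20}\lambda_s^2\le0.95(n-s)$, inequality (7) gives $\mathbb E_Q[K_s^{21/20}\mid\mathcal F_{s-1}]\le20^{(s+1)/2}$. Thus
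$$\Big\|\prod_sK_s\Big\|_{L^{21/20}(Q)}\le e^{CT^2}.\tag{10}$$

Put $p=21T$. Let $\mathcal V_s$ be the volume of the image of a unit cube in $V_T^\perp$ under $G_s-\lambda_sI$. By Hadamard's inequality,
$$\big|\det\big(N_s|_{V_s^\perp}\big)\big|\le\mathcal V_s\prod_{i=s+1}^T\|(G_s-\lambda_sI)e_i\|.$$

Given $\mathcal F_T$, the map $G_s$ is standard Gaussian on $V_T^\perp$. If $n$ is odd, append an independent Gaussian row, which can only increase $\mathcal V_s$. Then append independent columns to obtain a copy of $H_{n'}-\lambda_sI$, where $n'\in\{n,n+1\}$ is even. The absolute value of its determinant is the volume of the old columns times $|\det(H_r+M')|$, for some $r$ and some matrix $M'$ determined by the old columns. The top Hermite component of $\det(H_r+M')$ is $\det H_r$. Its second moment is therefore at least $r!$, and its $2p$th moment is at least one. Hence (8) gives
$$\mathbb E_Q[\mathcal V_s^{2p}\mid\mathcal F_T]\le n^{Cp^2}(n/e)^{np}e^{p\lambda_s^2}.$$

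For $i>s$, given $\mathcal F_{i-1}$ and $e_i$, the vector $(G_s-\lambda_sI)e_i$ is Gaussian with covariance at most $I$ and mean of norm at most $2\sqrt n$. As $p\le n$, its norm has conditional $2p$th moment at most $(Cn)^p$.

Finally, $g_d=g_{d-1}\mathbb E\chi_d\le\sqrt n\,g_{d-1}$ for $d\le n$, and Stirling's formula gives $g_n^2\ge(n/e)^n$. So $g_{d_s}^2\ge(n/e)^nn^{-T-1}$. The factors $e^{p\lambda_s^2}$ and $(n/e)^{np}$ cancel in $\mathbb E_QD_s^{2p}$, and successive conditioning yields
$$\|D_s\|_{L^{42T}(Q)}\le n^{CT}.\tag{11}$$
Since $\frac1{42}+\frac{20}{21}+\frac T{42T}=1$, Hölder's inequality and (9)–(11) prove the lemma. □

### 4.3 The shifts stay inside the spectral disc

**Lemma 11.** *There is $c_1>0$ such that, if $1\le T^2\le c_1n$, then with $Q$-probability at least $1-e^{-c_1n}$ all unit vectors $x\in V_T$ satisfy (5).*

**Proof.** The selected entries in (6) have less variance than the others. We restore the missing variance by independent noise and then estimate the effect of removing it.

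*Step 1: a coupling.* Put $\varepsilon_0=0$ and $\varepsilon_s=\lambda_s/\sqrt n$. Take standard Gaussian vectors $h_0,\dots,h_T\in\mathbb R^n$, independent of everything else, and put
$$z_s=\varepsilon_su_s+\sqrt{1-\varepsilon_s^2}\,h_s,\qquad u_s'=\sqrt{1-\varepsilon_s^2}\,u_s-\varepsilon_sh_s.$$
Then
$$u_s=\varepsilon_sz_s+\sqrt{1-\varepsilon_s^2}\,u_s'.\tag{12}$$
Let $\tilde Z_s$ and $Z_s$ arise from $\zeta_s$ by replacing the vector of selected entries by $\varepsilon_su_s$ and by $z_s$, respectively. For $s=0$ both equal $\zeta_0$.

Given the auxiliary random numbers and all variables of index less than $s$, the pair $(Z_s,u_s')$ is standard Gaussian, and so is $z_s$. Hence $(Z_s)_s$ and $(u_s')_s$ are independent standard Gaussian arrays, and $(z_s)_s$ is a standard Gaussian array. For unit vectors $a\in\mathbb R^{T+1}$ define
$$y(a)_l=\min_j\sum_sa_sZ_s(l,j),\qquad\tilde y(a)_l=\min_j\sum_sa_s\tilde Z_s(l,j).$$

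*Step 2: a good event.* Fix a small $\delta>0$, and put $W=\operatorname{span}\{\mathbf 1,u_0',\dots,u_T'\}$. Let $\mathcal G$ be the event that the following hold.

1. $\sum_s\|\sqrt n\,e_s-u_s\|^2\le\delta^2n$ and $\sum_{s\ge1}\|G_se_s-\varepsilon_su_s\|^2\le\delta^2n$.
2. The matrices with columns $z_s$ and with columns $u_s'$ have norm at most $(1+\delta)\sqrt n$, and $\sum_s\langle u_s,\mathbf 1\rangle^2\le\delta^2n^2$.
3. For all unit $a$, $\|y(a)+m\mathbf 1\|\le(\sigma+\delta)\sqrt n$ and $\|\pi_W(y(a)+m\mathbf 1)\|\le\delta\sqrt n$.

We claim that $Q(\mathcal G^c)\le e^{-c'n}$ if $T^2\le c'n$, for some $c'=c'(\delta,k)>0$. Item 2 consists of standard Gaussian tail bounds. Item 3 follows from Lemma 3 with sufficiently small parameters, because $W$ is independent of $(Z_s)$.

For item 1, Gram–Schmidt gives $u_s=\chi_{n-s}e_s+\sum_{i<s}g_{is}e_i$, with independent chi and standard normal coefficients. Also, by (6),
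$$G_se_s-\varepsilon_su_s=\varepsilon_s(\sqrt n\,e_s-u_s)+\pi_{R_s}\gamma_s-\lambda_s\pi_{R_s}e_s.$$
Each of the sums
$$\sum_s\|\sqrt n\,e_s-u_s\|^2,\qquad\sum_{s\ge1}\|\pi_{R_s}\gamma_s\|^2,\qquad\sum_{s\ge1}n\|\pi_{R_s}e_s\|^2$$
has exponential moment at most $e^{CT^2}$ at parameter $1/8$. For the first this follows from the Gram–Schmidt coefficients. The second is chi-squared with $O(T^2)$ degrees of freedom. For the third, use (7) successively. Markov's inequality proves the claim.

Let $Q_h$ and $\mathbb E_h$ denote probability and expectation over $(h_s)$ alone. Outside an event of probability $2e^{-c'n}$, we have $Q_h(\mathcal G)>1/2$. Fix such an outcome of all the other variables. It remains to verify (5) for an arbitrary unit vector $x=\sum a_se_s$.

*Step 3: removing the noise.* Write $y=y(a)$ and $\tilde y=\tilde y(a)$, and put
$$q=\sum_sa_s^2\varepsilon_s^2,\qquad\Delta=\tilde y-\mathbb E_hy.$$
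Under $Q_h$, the coordinate $y_l$ arises from $\tilde y_l$ by adding independent centred Gaussians $\omega_1,\dots,\omega_k$ to the $k$ terms of the minimum. Only one entry of row $l$ is selected at each time, so their variances sum to at most $1-q$. Concavity of the minimum gives $\Delta_l\ge0$. Also $\Delta_l\le\mathbb E\max_j\omega_j\le(\sum_j\mathbb E(\omega_j)_+^2)^{1/2}$. Hence
$$0\le\Delta_l\le\sqrt{(1-q)/2}.\tag{13}$$
For $k=2$ we have the better bound $\Delta_l\le\frac12\mathbb E|\omega_1-\omega_2|\le1/\sqrt{2\pi}$. The values of $m$ in Section 2 now show, for every $k\ge2$, that
$$\Delta_l\le m-1/8.\tag{14}$$

The coordinates of $y$ are independent under $Q_h$ and have variance at most one. By Chebyshev's inequality, with $Q_h$-probability at least $1/2$,
$$|\langle x,y-\mathbb E_hy\rangle|\le2,\qquad|\langle\mathbf 1,y-\mathbb E_hy\rangle|\le2\sqrt n.\tag{15}$$
We may therefore fix $(h_s)$ so that both $\mathcal G$ and (15) hold.

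*Step 4: conclusion.* Items 1 and 2, with the Cauchy–Schwarz inequality in $s$, give
$$\|Y(x)-\tilde y\|\le\delta\sqrt n,\qquad\Big\|\sqrt n\,x-\sum_sa_su_s\Big\|\le\delta\sqrt n,\qquad|\langle x,\mathbf 1\rangle|\le2\delta\sqrt n.\tag{16}$$
Decompose $\sum a_su_s$ by (12). The first part has norm at most $(1+\delta)\sqrt{qn}$. The second lies in $W$ and has norm at most $(1+\delta)\sqrt n$. By item 3 and (16),
$$|\langle x,y\rangle|\le|\langle x,y+m\mathbf 1\rangle|+m|\langle x,\mathbf 1\rangle|\le\big(\sigma\sqrt q+O(\delta)\big)\sqrt n.$$
By (13), the vector $\Delta$ is within $\sqrt{n(1-q)/8}$ of $\sqrt{(1-q)/8}\,\mathbf 1$. Therefore
$$|\langle x,\Delta\rangle|\le\big(\sqrt{(1-q)/8}+O(\delta)\big)\sqrt n.$$
Combining these bounds with (15), (16) and $\sigma^2\le3/4$, we obtain
$$\frac{|\lambda(x)|}{\sqrt n}\le\sigma\sqrt q+\sqrt{\frac{1-q}8}+O(\delta)\le\sqrt{\sigma^2+\tfrac18}+O(\delta)\le\sqrt{\tfrac78}+O(\delta).$$
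For small $\delta$ this is less than $\sqrt{0.9}$.

Finally, item 3 and (14)–(16) give $\langle Y(x),\mathbf 1\rangle\le(-1/8+O(\delta))n$. Since $\lambda(x)\langle x,\mathbf 1\rangle=O(\delta n)$, the same bound holds for $\langle X(x),\mathbf 1\rangle$. Thus $\|X(x)\|\ge\sqrt n/10$ for small $\delta$. □

**Proof of Proposition 9.** By Lemmas 10 and 11, the failure probability is at most $\exp(CT^2\log n-c_1n/42)$. This is at most $e^{-cn}$ for $T\le c\sqrt{n/\log n}$, if $c$ is small enough. □

## 5 Examples

We compare Newton's method with an iteration that solves no linear systems.

### 5.1 Geodesic steps and line searches

The algorithm of [9, Section 4.2], with one active row chosen in each component, is the Newton subspace iteration $x_{t+1}=\exp_{x_t}(v_t)$. Definition 6 also covers the update $(x_t+v_t)/\|x_t+v_t\|$, exact line search, and monotone or nonmonotone backtracking along $v_t$. It does not cover steps in other directions, such as the gradient of $\|X\|^2$.

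Fix $k\ge2$ and a deterministic rule of this kind. By Theorem 7 and Markov's inequality, the following holds for large $n$ with probability at least $1-e^{-cn/2}$ over the matrices. The starting points from which the residual falls below $\sqrt n/10$ within $c\sqrt{n/\log n}$ steps fill at most a fraction $e^{-cn/2}$ of the sphere.

### 5.2 The power iteration

The next proof uses Gaussian conditioning as in [2] and the correlation recursion familiar from random networks [12].

**Theorem 12.** *Fix $k\ge3$, an integer $t\ge0$ and $\varepsilon>0$. Let $x_0$ be independent of the matrices and $x_{s+1}=Y(x_s)/\|Y(x_s)\|$. With probability tending to one as $n\to\infty$,*
$$\|X(x_t)\|\le(2\kappa^{1-t}+\varepsilon)\sqrt n.$$

**Proof.** Choose orthonormal $e_0,\dots,e_t$ successively with $x_s\in\operatorname{span}\{e_0,\dots,e_s\}$. Each $e_s$ can be chosen as a function of $x_0$ and the earlier products $B_je_i$. Thus the matrices $Z_j=B_j(e_0,\dots,e_t)$ are independent and standard Gaussian.

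By the uniform law of large numbers and Lemma 2(b), uniformly in unit vectors $a,a'\in\mathbb R^{t+1}$,
$$\|y(a)\|/\sqrt n=\kappa+o(1),\qquad\|y(a)-y(a')\|/\sqrt n\le\|a-a'\|+o(1)$$
in probability. Hence $\|x_{s+1}-x_s\|\le\kappa^{-1}\|x_s-x_{s-1}\|+o(1)$ for $1\le s\le t$. The claim follows from $\|X(x_t)\|\le\|Y(x_t)\|\,\|x_{t+1}-x_t\|$. □

For fixed large $k$ the contrast is sharper still. By Theorem 5, with high probability a single power step from any point lands in a ball from which Newton's method converges. Without that step, Theorem 7 forces at least $c\sqrt{n/\log n}$ Newton steps from a random start.

We do not claim that this lower bound is sharp. The restriction on $T$ comes from the factor $n^{CT^2}$ in Lemma 10, and the true duration of the stall remains open.
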